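\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,25cm},centering]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
\Large\bf Every compact set is a simplicial depth trimmed region
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Limit theorems for depth based trimmed means assume that the trimming contour has probability zero, and often that it is a finite union of spheres. We ask how much of this follows, for Liu's simplicial depth, from the regularity of the distribution. The answer is that smoothness and positivity of the density impose no restriction on the contour.

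For every $d\ge2$ and every smooth function $\phi$ on $\R^d$ with $\{\phi\ge0\}$ compact, we construct a smooth, everywhere positive density whose simplicial depth equals $a+\lambda\phi$ on a ball containing $\{\phi\ge0\}$ and is smaller than $a$ outside the ball, for some $a,\lambda>0$. In particular, every nonempty compact set is the set of simplicial medians of such a density. The proof rests on an ellipticity property of the map from a density to its depth.

It follows that the simplicial trimmed mean can be inconsistent for smooth positive densities. When it is consistent, it can converge at a logarithmic rate, with a Bernoulli limit law.
\end{abstract}

\section{Introduction}

Trimming is one of the oldest ways of protecting an average against outliers. On the real line its large sample behaviour is well understood. Stigler \cite{stigler} showed that the trimmed mean has a limit law at rate $\sqrt n$, which is normal unless a trimming point falls in a gap of the distribution.

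In $\R^d$ one discards the points whose depth is below a threshold. A classical choice is the simplicial depth of Liu \cite{liu},
\[
D(x,f)=\PP\big(x\in S[X_0,\dots,X_d]\big),
\]
where $X_0,\dots,X_d$ are independent with density $f$ and $S[\,\cdot\,]$ denotes the convex hull. The sets $\{D\ge a\}$ are the trimmed regions, and the maximizers of $D$ are the simplicial medians. Limit theorems for the sample depth are due to D\"umbgen \cite{dumbgen} and to Arcones and Gin\'e \cite{AG}; for the sample median see \cite{ACG}. Means with smooth simplicial depth weights are also treated in \cite{dumbgen}.

Trimming by an indicator depends more delicately on the contour $\{D=a\}$. For Tukey and projection depth, whose trimmed means are studied in \cite{masse,zuo}, the regions are convex. Cholaquidis, Fraiman, Moreno and Perera \cite{CFMP} consider a general depth and allow several modes. They assume that the contour has probability zero (their hypothesis (H$'$3)) and that it consists of finitely many star-shaped spheres (their (H2) and Lemma 4). Continuity of the law of $D(X)$ is also a basic assumption in the theory of depth ranks \cite{LS}.

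Little is known about the contours that simplicial depth can have. Under angular symmetry it is nonincreasing along rays from the centre \cite[Theorem 3]{liu}. This can fail for discrete distributions \cite{ZS}. The work closest to ours is that of Nagy \cite{nagy}, whose exact computations show that simplicial depth can have local extrema, and that its regions and its median set can be disconnected. These examples lead to the question studied here: \emph{which sets are trimmed regions of a smooth positive density, and which functions can the depth be near them?}

We make two contributions. First, we show in every dimension $d\ge2$ that all compact sets occur, and so do all smooth functions, up to an affine change of their values (Theorem \ref{main}). In the plane, a local version holds at every level $a\in(0,1/4)$ (Theorem \ref{plane}). Second, we deduce that the trimmed mean can have a random limit (Corollary \ref{incons}), and that it can have non-Gaussian limit laws at very slow rates (Theorem \ref{slow}). In contrast with Stigler's theorem, these distributions have no gaps.

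\subsection{The simplicial trimmed mean}

Throughout, $d\ge2$, $B_R$ is the open ball of radius $R$ about the origin, and $\gamma$ is the standard Gaussian density. We write $\mathcal P$ for the class of everywhere positive probability densities in the Schwartz space. As in \cite{CFMP}, the trimmed mean at level $a>0$ and its estimator are
\[
\Pi(D,f)=\int t\,\one_{\{D(t)\ge a\}}f(t)\,dt,\qquad
\Pi(D_n,\hat f_n)=\int t\,\one_{\{D_n(t)\ge a\}}\hat f_n(t)\,dt .
\]
Here $D=D(\cdot,f)$, $\hat f_n$ is a density estimator, and $D_n$ is either $D(\cdot,\hat f_n)$ or the sample simplicial depth. The normalized trimmed mean is obtained by dividing by the retained mass.

\begin{remark}
Our results complement those of \cite{CFMP}. They show that its hypotheses on the contour cannot be replaced by smoothness, positivity and decay of $f$. In Theorem \ref{main} the level $a$ is produced by the construction, and the prescribed region has small probability. Theorem \ref{plane} covers light trimming as well, but only for $d=2$. We do not know whether every level can be reached when $d\ge3$.
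\end{remark}

\subsection{Road map}

Section \ref{hyp} describes the construction and the conditions it needs. In Section \ref{lin} we linearize the map $f\mapsto D(\cdot,f)$, prove ellipticity, and solve the equation that prescribes the depth. The theorems on level sets are proved in Section \ref{level}. Sections \ref{cons} and \ref{asym} give the consequences for consistency and for limit laws.

\section{Main hypotheses}\label{hyp}

For integrable $f_0,\dots,f_d$ and $z\ne0$, put
\begin{align*}
T(f_0,\dots,f_d)(x)&=\int\one_{\{0\in S[z_0,\dots,z_d]\}}\prod_{j=0}^d f_j(x+z_j)\,dz_j,\\
K(f_1,\dots,f_d)(x,z)&=\int\one_{\{z\in\cone(z_1,\dots,z_d)\}}\prod_{j=1}^d f_j(x+z_j)\,dz_j .
\end{align*}
Both forms are symmetric, multilinear, and bounded by the product of the $L^1$ norms. Derivatives in $x$ obey the Leibniz rule. We have $D(\cdot,f)=T(f,\dots,f)$, which we take as the definition if $f$ changes sign. In particular $D(\cdot,f)$ is smooth for $f\in\mathcal P$. We write $K_f=K(f,\dots,f)$.

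For linearly independent $z_1,\dots,z_d$, the simplex $S[z_0,\dots,z_d]$ contains $0$ exactly when $-z_0\in\cone(z_1,\dots,z_d)$. Hence
\begin{equation}\label{TK}
T(f_0,\dots,f_d)(x)=\int K(f_1,\dots,f_d)(x,x-y)\,f_0(y)\,dy .
\end{equation}
The kernel $K$ is homogeneous of degree $0$ in $z$. We call $x$ \emph{nondegenerate} for $f$ if $K_f(x,\cdot)$ is not constant.

Our densities consist of a small mass placed inside a widely spread background. Given $F\in\mathcal P$, let
\[
c=D(0,F),\qquad k=(d+1)\big(K_F(0,\cdot)-c\big),\qquad F_r(y)=r^dF(ry),
\]
and, for $0<m\le1$,
\[
f_{m,v}=\Big(1-m\int v\Big)F_r+mv .
\]
The scale $r$ and a quadratic form $Q$ are chosen in one of two ways.
\begin{itemize}
\item[(I)] $\nabla D(0,F)=0$, $r=\sqrt m$, and $D(x,F)=c-Q(x)+O(|x|^3)$.
\item[(II)] $r=m^2$ and $Q=0$.
\end{itemize}
Fix $M=3d+2$, $N=2M$, and an even integer $p>N+d$. We use the following conditions.
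\begin{itemize}
\item[\textbf{(A1)}] The restriction $\sigma$ of the Fourier transform of $k$ to $\R^d\setminus\{0\}$ has no zeros.
\item[\textbf{(A2)}] There is a positive Schwartz function $g$ such that $U=k*g-Q$ satisfies $U(x)=U(0)+O(|x|^p)$ at the origin.
\item[\textbf{(A3)}] We are in case (I), $U(x)<U(0)$ for $x\neq0$, and $D(x,F)\le c-c_0\min(|x|^2,1)$ for some $c_0>0$ and all $x$.
\end{itemize}

\begin{remark}
Condition \textbf{(A1)} is ellipticity. Condition \textbf{(A2)} says that the linearized depth has a very flat point, and \textbf{(A3)} makes this point its global maximum. Densities satisfying these conditions are constructed in Section \ref{level}, so our theorems do not assume them.
\end{remark}

\section{On the linearization of the simplicial depth}\label{lin}

The aim of this section is Proposition \ref{solve}: under \textbf{(A1)}, every smooth function close to $U$ is exactly a rescaled depth. We follow the usual scheme for local solvability of nonlinear elliptic equations, that is, rescaling followed by a contraction argument. Two facts about the depth make this possible. The form $T$ gains $d$ derivatives, and its linearization can be elliptic.

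We use $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. If a distribution is homogeneous of degree $j$ and smooth off the origin, then its Fourier transform is homogeneous of degree $-d-j$ and smooth off the origin \cite[Section 7.1]{horm}. Let $H^j$ be the $L^2$ Sobolev spaces, and put
\[
|v|_j=\sum_{|\alpha|\le j}\int(1+|y|)^{|\alpha|}|\partial^\alpha v(y)|\,dy .
\]
Note that $|F_r|_j\le|F|_j$ for $r\le1$. Let $\mathcal E$ be the completion of the Schwartz space for the norm $|v|_N+\|v\|_{H^N}$.

\begin{lem}\label{bounds}
Let $R>0$.

(a) For every $j$, $\|K(f_1,\dots,f_d)\|_{C^j(B_R\times S^{d-1})}\le C\prod_i|f_i|_j$.

(b) If $\mathcal K(x,z)$ is homogeneous of degree $0$ in $z$, then
\[
\Big\|\int\mathcal K(\cdot,\cdot-y)v(y)\,dy\Big\|_{H^d(B_R)}\le C\|\mathcal K\|_{C^M(B_{R+1}\times S^{d-1})}\big(\|v\|_1+\|v\|_2\big).
\]
\end{lem}

\begin{proof}
(a) For a fixed unit vector $e$ and a rotation $O$,
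\[
K(f_1,\dots,f_d)(x,Oe)=\int\one_{\{e\in\cone(z_1,\dots,z_d)\}}\prod_i f_i(x+Oz_i)\,dz_i .
\]
Each derivative in $(x,O)$ falls on some $f_i$ and produces at most one factor that is linear in $z_i$. The map $O\mapsto Oe$ has smooth local sections, so the bound follows.

(b) Suppose first that $\mathcal K(x,z)=h(z)$, and let $\chi$ be a cutoff equal to $1$ near $0$. Both $\chi h$ and the derivatives of order $d+1$ of $(1-\chi)h$ are integrable. With homogeneity, this gives $|\hat h(\xi)|\le C\|h\|_{C^{d+1}(S^{d-1})}|\xi|^{-d}$ for $\xi\ne0$.

For $|\alpha|=d$, the distribution $(i\xi)^\alpha\hat h$ is homogeneous of degree $0$. No nonzero distribution supported at the origin has this degree, so it is a bounded function. Thus
\begin{equation}\label{mult}
\big(\partial^\alpha(h*v)\big)^\wedge=(i\xi)^\alpha\hat h\,\hat v,\qquad |\alpha|=d,\quad v\in L^1\cap L^2 .
\end{equation}
Plancherel's theorem and $\|h*v\|_\infty\le\|h\|_\infty\|v\|_1$ give the estimate, with constant $C\|h\|_{C^{d+1}}$.

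In general, multiply $\mathcal K$ by a cutoff in $x$ and expand it on a cube in a Fourier series $\sum_\omega e^{i\omega\cdot x}h_\omega(z)$. Then $\|h_\omega\|_{C^{d+1}}\le C\|\mathcal K\|_{C^M}(1+|\omega|)^{-2d-1}$. Multiplication by $e^{i\omega\cdot x}$ has norm $O((1+|\omega|)^d)$ on $H^d(B_R)$, so the estimates can be summed.
\end{proof}

\begin{lem}\label{expand}
In either case (I) or (II), and for every $R$,
\[
\Phi_m(v):=\frac{D(\cdot,f_{m,v})-c}{m}=k*v-Q+\mathcal R_m(v),
\]
where $\mathcal R_m:\mathcal E\to H^{N+d}(B_R)$ is a continuous polynomial map of degree at most $d+1$, whose coefficients tend to $0$ in norm as $m\to0$.
\end{lem}

\begin{proof}
We claim that, for $1\le j\le d+1$,
\begin{equation}\label{gain}
\|T(v_1,\dots,v_j,u_1,\dots,u_{d+1-j})\|_{H^{N+d}(B_R)}\le C\prod_i\|v_i\|_{\mathcal E}\prod_i|u_i|_{N+M}.
\end{equation}
Distribute at most $N$ derivatives by the Leibniz rule. In each resulting term, use a most differentiated $v_i$ as $f_0$ in \eqref{TK}. Each of the other $v_i$ carries at most $N/2=M$ derivatives, so the norm $|\cdot|_M$ of that factor is at most $|v_i|_N$. Lemma \ref{bounds} gives \eqref{gain}.

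Now expand $D(\cdot,f_{m,v})$ by multilinearity and apply \eqref{gain} with $u_i=F_r$. Since $D(x,F_r)=D(rx,F)$ and $K_{F_r}(x,z)=K_F(rx,z)$, up to a polynomial with coefficients $O(m)$ we obtain
\[
\Phi_m(v)(x)=\frac{D(rx,F)-c}{m}+(d+1)\int\big(K_F(rx,z)-D(rx,F)\big)v(x-z)\,dz .
\]
The first term tends to $-Q$ locally uniformly, with all its derivatives. The kernel in the second term differs from $k(z)$ by $O(r)$ in $C^{N+M}(B_{R+1}\times S^{d-1})$. The Leibniz rule and Lemma \ref{bounds}(b) finish the proof.
\end{proof}

To compute $\sigma$ we use sign changes, in the spirit of Wendel \cite{wendel}. Let $F_e$ and $F_o$ be the even and odd parts of $F$. Write $z=\sum_i t_iz_i$ and $s_i=\sgn t_i$. Then, almost everywhere,
\[
\one_{\{z\in\cone(z_1,\dots,z_d)\}}=2^{-d}\prod_i(1+s_i).
\]
Each $s_i$ is odd in $z_i$ and even in the other $z_j$. Therefore
\begin{equation}\label{kj}
K_F(0,z)=2^{-d}\sum_{j=0}^d\binom dj k_j(z),\qquad
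k_j(z)=\int s_1\cdots s_j\prod_{i\le j}F_o(z_i)\prod_{i>j}F_e(z_i)\,dz_1\cdots dz_d .
\end{equation}
Here $k_0=1$ and $k_j(-z)=(-1)^jk_j(z)$. Define the imbalance of $F$ in the direction $\theta$ by
\[
w(\theta)=\int\sgn(\theta\cdot y)F(y)\,dy,\qquad\theta\in S^{d-1}.
\]
It is odd, and it is smooth by the argument of Lemma \ref{bounds}(a).

If $\theta$ is normal to $z_2,\dots,z_d$, then $s_1=\sgn(\theta\cdot z)\sgn(\theta\cdot z_1)$. If $\theta$ is normal to $z,z_3,\dots,z_d$, then $t_1\theta\cdot z_1+t_2\theta\cdot z_2=0$, so $s_1s_2=-\sgn(\theta\cdot z_1)\sgn(\theta\cdot z_2)$. Thus, when $F_e$ is radial or $d=2$,
\begin{equation}\label{k12}
k_1(z)=\int w(\theta)\sgn(\theta\cdot z)\,\varpi(\theta)\,d\theta,\qquad
k_2(z)=-\big(\text{mean of $w^2$ over }S^{d-1}\cap z^\perp\big).
\end{equation}
Here $d\theta$ is the uniform probability on the sphere, and $\varpi$ is the density of the randomly oriented normal to $z_2,\dots,z_d$. It is even, continuous and positive, and it equals $1$ in the radial case.

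\begin{lem}\label{elliptic}
Condition \textbf{(A1)} holds in each of the following cases.

(a) $d=2$, $F\in\mathcal P$ and $w\not\equiv0$.

(b) $F=\gamma+\varepsilon q$, where $q\in C_c^\infty$ is odd and has nonzero imbalance, and $\varepsilon>0$ is small enough.
\end{lem}

\begin{proof}
The transform of $\sgn t$ is $-2i/t$ away from $0$. In polar coordinates, \eqref{k12} therefore gives
\begin{equation}\label{k1hat}
\hat k_1(\xi)=-iC\,(w\varpi)(\xi/|\xi|)\,|\xi|^{-d},\qquad \xi\neq0,\quad C>0 .
\end{equation}
We show that $\hat k_2>0$ wherever $\hat k_1$ vanishes.

Let $W(\xi)=w(\xi/|\xi|)^2|\xi|^{1-d}$. For an even function that is homogeneous of degree $1-d$ and continuous on the sphere, the Fourier transform at $z$ is $\pi/|z|$ times its integral over $S^{d-1}\cap z^\perp$ \cite[Lemma 3.7]{kold}. Hence $k_2=-C|z|\hat W$, and so $\hat k_2=-C'(-\Delta)^{1/2}W$ with $C'>0$. Parseval's identity is legitimate here, because $W,\hat W\in L^1+L^\infty$, while $(-\Delta)^{1/2}\varphi$ and its transform lie in $L^1\cap L^\infty$ for every test function $\varphi$.

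Let $\xi\ne0$ be a zero of $W$. As $W$ is smooth near $\xi$, the singular integral formula for $(-\Delta)^{1/2}$ gives
\[
\hat k_2(\xi)=C''\int\frac{W(\zeta)}{|\zeta-\xi|^{d+1}}\,d\zeta>0 .
\]
Thus $\hat k_1$, which is purely imaginary, and $\hat k_2$, which is real, have no common zero. For $d=2$ we have $\sigma=\frac34(2\hat k_1+\hat k_2)$, and (a) follows.

In (b), $k_j=\varepsilon^j\kappa_j$, where $\kappa_j$ is independent of $\varepsilon$ and is smooth on the sphere by Lemma \ref{bounds}(a). By parity, uniformly on the sphere,
\[
\varepsilon^{-1}\operatorname{Im}\sigma=C_1\operatorname{Im}\hat\kappa_1+O(\varepsilon^2),\qquad
\varepsilon^{-2}\operatorname{Re}\sigma=C_2\,\hat\kappa_2+O(\varepsilon^2),
\]
with $C_1,C_2>0$. Since $|\hat\kappa_1|+|\hat\kappa_2|$ has a positive minimum there, (b) follows.
\end{proof}

\begin{prop}\label{solve}
Assume \textbf{(A1)}. Let $g$ be a positive Schwartz function, $U=k*g-Q$ and $R\ge1$. There are $\eta,m_0>0$ with the following property. If $m\le m_0$, $\psi\in C^\infty(\R^d)$ and $\|\psi-U\|_{C^{N+d}(B_{2R})}<\eta$, then there is $v\in C_c^\infty$ with $|v|\le g/2$ such that $f=f_{m,g+v}$ belongs to $\mathcal P$ and
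\[
D(\cdot,f)=c+m\psi\quad\text{on }B_R .
\]
Every point of $B_R$ is nondegenerate for $f$. The densities corresponding to $\psi+s$, for small $|s|$, form a smooth curve in the Schwartz space.
\end{prop}

\begin{proof}
\emph{Step 1: inverting the linear part.} Let $\mathcal X$ be the space of real functions in $H^{N+d}(\R^d)$ supported in $\bar B_{3R}$. Define $A:\mathcal X\to H^N$ by $\widehat{Au}=\hat u/\sigma$. Since $1/\sigma$ is homogeneous of degree $d$, the kernel of $A$ is homogeneous of degree $-2d$. Consequently
\[
|Au(y)|\le C\|u\|_1|y|^{-2d},\qquad|y|\ge6R .
\]
So $Au\in L^1\cap L^2$, and $\int Au=0$ because $\widehat{Au}$ tends to $0$ at the origin.

We have $k*Au=u$. Indeed, by \eqref{mult} the difference of the two sides is a polynomial. It tends to $0$ at infinity, by dominated convergence in $k*Au(x)=\int(k(x-y)-k(x))Au(y)\,dy$.

Take smooth compactly supported cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $B_R$ and be supported in $B_{2R}$, and let $\chi_2$ equal $1$ on $B_{R'}$, where $R'\ge6R$. The operator $\chi_2A:\mathcal X\to\mathcal E$ is bounded, and
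\[
u-k*(\chi_2Au)=k*\big((1-\chi_2)Au\big).
\]
On $B_{3R}$ the right side is $O(\|u\|_1/R'^{\,d})$, together with its derivatives up to order $N+d$. Fix $R'$ so large that $u\mapsto\chi_1(u-k*(\chi_2Au))$ has norm at most $1/8$ on $\mathcal X$.

\emph{Step 2: the fixed point.} By Sobolev embedding and the positivity of $g$, there is $\delta>0$ such that $\|u\|_{\mathcal X}\le\delta$ implies $|\chi_2Au|\le g/2$. Define
\begin{align*}
\Psi(u)&=\chi_1\big[u+\psi-\Phi_m(g+\chi_2Au)\big]\\
&=\chi_1\big[(\psi-U)+\big(u-k*(\chi_2Au)\big)-\mathcal R_m(g+\chi_2Au)\big].
\end{align*}
Apply Lemma \ref{expand} on $B_{3R}$. For small $\eta$ and $m_0$, the map $\Psi$ sends the closed $\delta$-ball of $\mathcal X$ into the $\delta/2$-ball and has Lipschitz constant at most $1/4$ there. Let $u$ be its fixed point, and put $v=\chi_2Au$. Then $\Phi_m(g+v)=\psi$ on $B_R$. For small $m_0$, $f$ is a positive probability density, and
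\begin{equation}\label{L1}
\|f-F_r\|_1\le3m\textstyle\int g .
\end{equation}
It follows that $K_f(x,z)\to K_F(0,z)$ as $m\to0$, uniformly in $x\in B_R$, $z$ and $\psi$. The limit is not constant, by \textbf{(A1)}. This gives nondegeneracy.

\emph{Step 3: smoothness.} We use the parameter trick of Angenent \cite{angenent}. In the first formula for $\Psi$, replace $\psi$ by $\psi+s$, and translate each of $\chi_1,\chi_2,\psi,g,F_r$ by $\tau\in\R^d$. By \eqref{gain}, the resulting map $\Psi_{s,\tau}(u)$ is $C^\infty$ in $(s,\tau,u)$. For small $(s,\tau)$ it is still a contraction of the closed $\delta$-ball into its interior. By the implicit function theorem, its unique fixed point $u_{s,\tau}\in\mathcal X$ is $C^\infty$ in $(s,\tau)$.

Both $T$ and $A$ commute with translations, so uniqueness gives $u_{s,\tau}=u_{s,0}(\cdot+\tau)$. Hence $Au_{s,0}(x+\tau)=Au_{s,\tau}(x)$ is smooth in $(s,\tau)$ for each $x$. Thus $\chi_2Au_{s,0}$ is jointly smooth in $(s,x)$, with support in a fixed compact set.
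\end{proof}

\section{On the level sets of the simplicial depth}\label{level}

It remains to produce a flat global maximum in the linearized problem. The difficulty is that $g$ must be positive. We make $k$ close to a sum of jumps across finitely many hyperplanes. Then $k*g$ depends essentially on finitely many marginals of $g$, and these can be adjusted separately.

\begin{prop}\label{global}
For every $d\ge2$ there are densities $F\in\mathcal P$, arbitrarily close to $\gamma$ in $L^1$, that satisfy \textbf{(A1)}, \textbf{(A2)} and \textbf{(A3)}.
\end{prop}

\begin{proof}
\emph{Step 1: the directions and the Gaussian depth.} Let $\Gamma$ be the symmetry group of a regular simplex centred at $0$. It acts irreducibly and does not contain $-I$. Choose a $\Gamma$-invariant set $\{\theta_1,\dots,\theta_J\}$ of pairwise nonparallel unit vectors, on which no nonzero homogeneous polynomial of degree less than $p$ vanishes identically. A union of sufficiently many generic orbits will do. Then $\sum_j\theta_j=0$, and $\sum_j(\theta_j\cdot x)^2$ is a positive multiple of $|x|^2$. By duality, for $1\le i<p$ the powers $(\theta_j\cdot x)^i$ span the homogeneous polynomials of degree $i$.

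We have $\gamma(x+y)=\gamma(y)(1-x\cdot y)+O(|x|^2)$ in $L^1(dy)$. Formulas \eqref{kj} and \eqref{k12} then give
\[
K_\gamma(x,z)=2^{-d}-C\,x\cdot z/|z|+O(|x|^2),\qquad C>0.
\]
Hence
\[
\nabla D(x,\gamma)=(d+1)\int K_\gamma(x,z)\nabla\gamma(x-z)\,dz=-C'x+O(|x|^2),\qquad C'>0 .
\]
So the form $Q$ associated with $\gamma$ is $Q_*(x)=\kappa\sum_j(\theta_j\cdot x)^2$ for some $\kappa>0$. Since $D(\cdot,\gamma)$ is nonincreasing along rays \cite[Theorem 3]{liu}, it satisfies the last inequality in \textbf{(A3)}.

\emph{Step 2: a model kernel.} Let $k_*(z)=\frac12\sum_j\sgn(\theta_j\cdot z)$. Choose $b\in C_c^\infty(\R)$ such that
\[
b\ge0,\qquad t\big(b(t)-1-2\kappa t\big)\le0\ \text{ for all }t,\qquad b(t)=1+2\kappa t-pt^{p-1}\ \text{ near }0 .
\]
The two inequalities are convex constraints. They can be met locally, and $b=0$ meets them for large $|t|$, so a partition of unity provides $b$. Since $\sum_j\theta_j=0$,
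\[
U_*(x):=\sum_j\int_0^{\theta_j\cdot x}b(t)\,dt-Q_*(x)=\sum_j\int_0^{\theta_j\cdot x}\big(b(t)-1-2\kappa t\big)\,dt .
\]
This function is negative for $x\ne0$, and it equals $-\sum_j(\theta_j\cdot x)^p$ near $0$. Fix $R_0$ such that $Q_*(x)>8J^2\int b$ for $|x|\ge R_0$.

For a smooth function $\beta$ supported in the support of $b$, set
\[
\beta^{[j]}(y)=\beta(\theta_j\cdot y)\,\zeta_j\big(y-(\theta_j\cdot y)\theta_j\big),
\]
where $\zeta_j$ is a smooth compactly supported probability density on $\theta_j^\perp$. Place $\zeta_j$ far away, in a direction that is not orthogonal to any $\theta_i$ with $i\ne j$. On the support of $\beta^{[j]}$, each such $\theta_i\cdot y$ then has constant sign and modulus greater than $R_0$. Therefore
\begin{equation}\label{ridge}
k_**\beta^{[j]}(x)=\int_0^{\theta_j\cdot x}\beta(t)\,dt+\text{const},\qquad|x|\le R_0 .
\end{equation}
In particular, $g_*=\sum_jb^{[j]}$ is nonnegative, has integral $J\int b$, and satisfies $k_**g_*-Q_*=U_*+\text{const}$ on $B_{R_0}$.

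Let $\beta_0$ be a cutoff that equals $1$ near $0$ and is supported in $\{b>1/2\}$. Let $\mathcal V$ be the finite dimensional space spanned by the functions $(t^{i-1}\beta_0)^{[j]}$, for $1\le i<p$ and $1\le j\le J$. All sufficiently small $v\in\mathcal V$ satisfy $|v|\le g_*$. By \eqref{ridge} and Step 1, the linear map
\begin{equation}\label{jet}
\mathcal V\ni v\longmapsto\big(\partial^\alpha(k_**v)(0)\big)_{1\le|\alpha|<p}
\end{equation}
is onto.

\emph{Step 3: approximating the model by a density.} For odd $l$, define $w_l$ by
\[
d(d+1)2^{-d}\,w_l(\theta)=\frac{\sum_j(\theta_j\cdot\theta)^l}{2\int|\theta_1\cdot\theta'|^l\,d\theta'} .
\]
The right side is the density of a signed measure of total variation at most $J/2$. As $l\to\infty$, this measure converges weakly to $\frac14\sum_j(\delta_{\theta_j}-\delta_{-\theta_j})$.

The operator with kernel $\sgn(\theta\cdot\theta')$ multiplies the spherical harmonics of each odd degree by a nonzero constant \cite[Section 3.4]{groemer}. So $w_l$ is the imbalance of an odd, $\Gamma$-invariant function $q_l\in C_c^\infty$, namely a polynomial in $y/|y|$ times a radial bump.

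Let $F=\gamma+\varepsilon q_l$, with $l$ large. By \eqref{TK} and \eqref{kj}, $c=2^{-d}+O(\varepsilon^2)$. Thus, as $\varepsilon\to0$,
\[
\varepsilon^{-1}k(z)\longrightarrow d(d+1)2^{-d}\int w_l(\theta)\sgn(\theta\cdot z)\,d\theta\quad\text{uniformly}.
\]
Also $D(\cdot,F)\to D(\cdot,\gamma)$ uniformly with all derivatives, and $\nabla D(0,F)=0$ by $\Gamma$-invariance. Hence, for small $\varepsilon$, $F$ belongs to $\mathcal P$ and satisfies the last inequality in \textbf{(A3)}. It satisfies \textbf{(A1)} by Lemma \ref{elliptic}(b).

Choose such an $\varepsilon=\varepsilon_l$ for each $l$, and write $\tilde k_l=\varepsilon_l^{-1}k$ and $Q_l=Q$. Taking $\varepsilon_l$ small enough, we may also assume
\[
|\tilde k_l|\le J,\qquad\tilde k_l\to k_*\ \text{a.e.},\qquad Q_l\to Q_*,\qquad\varepsilon_l\|q_l\|_1\to0 .
\]
Then $\tilde k_l*v\to k_**v$ in $C^{p+1}(B_{R_0})$ for every Schwartz function $v$. Since \eqref{jet} is onto, for large $l$ there are $v_l\in\mathcal V$, tending to $0$, such that all derivatives of orders $1,\dots,p-1$ of
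\[
U_l=\tilde k_l*g_l-Q_l,\qquad g_l=g_*+v_l+\gamma/l>0,
\]
vanish at $0$.

We have $U_l-U_l(0)\to U_*$ in $C^{p+1}(B_{R_0})$. Taylor's formula near $0$, and uniform convergence elsewhere, show that $U_l<U_l(0)$ on $B_{R_0}\setminus\{0\}$ for large $l$. For $|x|\ge R_0$ and large $l$,
\[
U_l(x)-U_l(0)\le2J\int g_l-Q_l(x)\le4J^2\int b-\tfrac12Q_*(x)<0 .
\]
So \textbf{(A2)} and \textbf{(A3)} hold with $g=g_l/\varepsilon_l$.
\end{proof}

\begin{thm}\label{main}
Let $d\ge2$ and $\phi\in C^\infty(\R^d)$, and let $B$ be an open ball containing $\{\phi\ge0\}$. There are $f\in\mathcal P$ and $a,\lambda>0$ such that
\[
D(x,f)=a+\lambda\phi(x)\quad\text{for }x\in B,\qquad\sup_{x\notin B}D(x,f)<a .
\]
Every point of $B$ is nondegenerate for $f$, and the $L^1$ distance from $f$ to the family of spherical Gaussian densities can be made arbitrarily small.

Moreover, $f=f_0$ lies on a smooth curve $(f_s)_{|s|\le s_0}$ in $\mathcal P$ such that $D(\cdot,f_s)=a+\lambda(\phi+s)$ on $B$ and $D(\cdot,f_s)<a$ outside $B$.
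\end{thm}

\begin{proof}
By affine invariance we may take $B=B_1$. Let $F,g,U$ be given by Proposition \ref{global}. Choose $R\ge1$ with
\[
3(d+1)\textstyle\int g-c_0R^2\le U(0)-1,
\]
and let $\eta,m_0$ be given by Proposition \ref{solve}. Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ on $B_1$ and supported in $B_2$. For $0<\rho<1/2$ and $\lambda_0>0$, put
\begin{equation}\label{psi}
\psi(x)=U(0)+\big(1-\chi(x/\rho)\big)\big(U(x)-U(0)\big)+\lambda_0\chi(x/\rho)\phi(x/\rho).
\end{equation}
By \textbf{(A2)},
\[
\|\psi-U\|_{C^{N+d}}\le C\rho^{\,p-N-d}+C\lambda_0\rho^{-N-d}.
\]
This is less than $\eta$ if we choose first $\rho$ and then $\lambda_0$ small.

Fix $m\le\min(m_0,R^{-2})$, and set $a=c+mU(0)$ and $\lambda=m\lambda_0$. Proposition \ref{solve}, applied to $\psi+\lambda_0s$, gives densities $f_s$ with
\[
D(x,f_s)=a+\lambda\big(\phi(x/\rho)+s\big),\qquad|x|<\rho .
\]
For $\rho\le|x|\le R$, the number $\psi(x)-U(0)$ is a convex combination of two negative numbers. So $D(\cdot,f_s)<a$ on this compact set when $|s|$ is small. For $|x|\ge R$, \eqref{L1} and \textbf{(A3)} give
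\[
D(x,f_s)\le D(\sqrt m\,x,F)+3(d+1)m\textstyle\int g\le c+m\big(U(0)-1\big)=a-m .
\]
Replacing $f_s(y)$ by $\rho^df_s(\rho y)$ yields the required curve. The statement about Gaussian densities follows from \eqref{L1} and Proposition \ref{global}, on taking $m$ small.
\end{proof}

\begin{cor}\label{sets}
Let $d\ge2$.

(a) Every nonempty compact subset of $\R^d$ is the set of simplicial medians of some $f\in\mathcal P$. In particular it is both a trimmed region and a level set.

(b) Every compact domain with smooth boundary is a trimmed region of some $f\in\mathcal P$, with $\nabla D\ne0$ on its boundary.
\end{cor}

\begin{proof}
For (a), every closed set is the zero set of a smooth function $\phi\le0$. For (b), let $\phi$ be a defining function of the domain.
\end{proof}

Trimmed regions at positive levels are always compact, since $D$ is continuous and vanishes at infinity \cite{liu}. So part (a) characterizes the sets that can occur.

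\subsection{Arbitrary levels in the plane}

For $d=2$, ellipticity does not require $F$ to be nearly symmetric. This lets us prescribe the depth on a disc at any level below $1/4$, the depth of a centre of symmetry.

\begin{thm}\label{plane}
Let $d=2$, $0<a<1/4$ and $\phi\in C^\infty(\R^2)$, and let $B$ be a disc. There are $f\in\mathcal P$ and $\lambda>0$ such that $D(\cdot,f)=a+\lambda\phi$ on $B$. These densities can be chosen so that the trimmed mass $\int\one_{\{D<a\}}f$ tends to $0$ as $a\to0$.
\end{thm}

\begin{proof}
Let $e_0,e_1,e_2$ be unit vectors with sum $0$. Let $\nu_i$ be a smooth density that is positive exactly on the open disc of radius $1/4$ about $e_i$. For $0<t<1/2$ and $0\le u<1$, put
\[
F=(1-u)\Big[\frac{1-t}2(\nu_1+\nu_2)+\frac t2(\nu_0+\gamma)\Big]+u\gamma .
\]
Then $w(-e_0)=(1-u)(1-3t/2)$ and $w(-e_1)=w(-e_2)=(1-u)t/2$. All three values are positive, so \textbf{(A1)} holds by Lemma \ref{elliptic}(a). The depth $c$ is continuous in $(t,u)$. It tends to $0$ if $u=0$ and $t\to0$, and it tends to $1/4$ if $u\to1$. Choose $(t,u)$ with $c=a$, and work in case (II).

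We claim that $k*g=O(|x|^p)$ for some positive Schwartz function $g$. The vectors $(\partial^\alpha(k*g)(0))_{|\alpha|<p}$, for such functions $g$, form a convex cone. If it is not the whole space, it lies in a closed halfspace through $0$. Then $P(\partial)k$ is a positive measure for some nonzero real polynomial $P$. Let $P_j$ be the nonzero homogeneous part of $P$ of lowest degree $j$. Dilating and passing to the limit, we see that $\mu=P_j(\partial)k$ is also a positive measure. We exclude each value of $j$.
\begin{itemize}
\item If $j=0$, then $k$ has constant sign. But $k\not\equiv0$, and $\int k(-y)F(y)\,dy=0$ by \eqref{TK}.
\item If $j=1$, then $\partial_ek\ge0$ for some $e\ne0$. The same inequality holds for the odd part of $k$, which is $\frac32k_1$. By \eqref{k12}, $\partial_ek_1(z)$ is a positive multiple of $w(\theta)\,\theta\cdot e$, where $\theta\perp z$. Taking $\theta=-e_i$ gives $e_i\cdot e\le0$ for all $i$. This forces $e=0$.
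\item If $j\ge2$, homogeneity gives $\mu(B_\rho)=\rho^{2-j}\mu(B_1)$. So $\mu=C\delta_0$, with $C=0$ unless $j=2$, and $P_j(i\xi)\sigma(\xi)=C$. The value $C=0$ contradicts \textbf{(A1)}. Otherwise $\sigma$ is real, which contradicts \eqref{k1hat}.
\end{itemize}
The cone therefore contains $0$, and \textbf{(A2)} holds with $U(0)=0$. Apply Proposition \ref{solve} with $R=1$ to the function \eqref{psi}, and rescale as before. This proves the first assertion.

As $a\to0$ we may take $u=0$, $t\to0$ and $m\int g\to0$. After an affine change of variables, $f$ then tends to $(\nu_1+\nu_2)/2$ in $L^1$, and $f\ge\nu_i/3$ for $i=1,2$. So $D(\cdot,f)\ge D(\cdot,\nu_i)/27$, and the right side is positive $\nu_i$-almost everywhere. Hence the trimmed mass tends to $0$.
\end{proof}

\section{Consistency}\label{cons}

From now on $X_1,X_2,\dots$ are independent with density $f\in\mathcal P$, and $D=D(\cdot,f)$. We assume the following.
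\begin{itemize}
\item[\textbf{(E)}] $\hat f_n(x)=n^{-1}h^{-d}\sum_iL((x-X_i)/h)$, where $L$ is a Schwartz function with integral $1$ whose moments of orders $1,\dots,\ell-1$ vanish. The bandwidth satisfies $nh^d/\log n\to\infty$ and $nh^{2\ell}\to0$. The estimator $D_n$ is either $D(\cdot,\hat f_n)$ or the sample simplicial depth.
\end{itemize}
The last bandwidth condition is the usual undersmoothing requirement. It is standard that, under \textbf{(E)}, $\hat f_n\to f$ in probability, both in $L^1$ and uniformly on compact sets.

\begin{lem}\label{clt}
Under \textbf{(E)}, $G_n=\sqrt n(D_n-D)$ converges weakly in $\ell^\infty(\R^d)$ to a centred Gaussian process $G$ with continuous paths, and
\[
\operatorname{Var}G(x)=(d+1)^2\operatorname{Var}K_f(x,x-X_1).
\]
\end{lem}

\begin{proof}
For the sample depth the convergence is proved in \cite{dumbgen,AG}. We give the adaptation to $D(\cdot,\hat f_n)$.

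Let $\mathcal C$ be the class of intersections of $d$ halfspaces. It is a VC class, so it is Donsker. Let $\mathbb G_n$ be the empirical process, and put $\Delta_n=\sqrt n(\hat f_n-f)$. Uniformly in $C\in\mathcal C$,
\[
\int_C\Delta_n=\int\mathbb G_n(C-hu)L(u)\,du+O(\sqrt n\,h^\ell)=\mathbb G_n(C)+o_P(1).
\]
The last step uses asymptotic equicontinuity, and the fact that the probability of $C\triangle(C-u)$ tends to $0$ with $u$, uniformly over convex sets.

For almost all $y_1,\dots,y_d$, the set $\{y:x\in S[y,y_1,\dots,y_d]\}$ belongs to $\mathcal C$. Hence, for any finite signed measure $\Delta$,
\[
|T(\Delta,f_1,\dots,f_d)|\le\sup_{C\in\mathcal C}|\Delta(C)|\prod_j\|f_j\|_1 .
\]
Telescoping, and using $\|\hat f_n-f\|_1=o_P(1)$, we get uniformly in $x$
\[
G_n(x)=(d+1)\,\mathbb G_n\big(K_f(x,x-\cdot)\big)+o_P(1).
\]
The functions $K_f(x,x-\cdot)$ are mixtures of indicators from $\mathcal C$, so they form a Donsker class. They depend continuously on $x$ in $L^2(f)$, which gives continuity of the paths.
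\end{proof}

Thus $\operatorname{Var}G(x)>0$ exactly at the nondegenerate points. In the plane, every point of depth less than $1/4$ is nondegenerate. Indeed, after translating the point to $0$, a constant kernel forces $w\equiv0$ by \eqref{k1hat}, and then the depth is $1/4$. This is a special case of a theorem of Nagy, Wendler and Jentsch \cite[Theorem 1]{NWJ}.

\begin{thm}\label{limit}
Assume \textbf{(E)}. Let $a>0$, and suppose that all points of $C_a=\{D=a\}$ are nondegenerate. Then
\[
\Pi(D_n,\hat f_n)-\Pi(D,f)\ \xrightarrow{\ \mathcal L\ }\ -\int_{C_a}t\,\one_{\{G(t)<0\}}f(t)\,dt .
\]
The limit has expectation $-\frac12\int_{C_a}tf(t)\,dt$. The same holds, jointly, with the factor $t$ replaced by $1$.
\end{thm}

\begin{proof}
With probability tending to $1$, the set $\{D_n\ge a\}$ lies in the compact set $\Omega=\{D\ge a/2\}$. Hence $\Pi(D_n,\hat f_n)=\mathcal T_n(G_n)+o_P(1)$, where
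\[
\mathcal T_n(y)=\int_\Omega t\,\one_{\{\sqrt n(D(t)-a)+y(t)\ge0\}}f(t)\,dt .
\]
Suppose that $y_n\to y$ uniformly and that $y\ne0$ almost everywhere on $C_a$. Dominated convergence gives
\[
\mathcal T_n(y_n)\to\Pi(D,f)-\int_{C_a}t\,\one_{\{y(t)<0\}}f(t)\,dt .
\]
By nondegeneracy and Fubini's theorem, $G$ almost surely has the property required of $y$. The extended continuous mapping theorem \cite[Theorem 1.11.1]{vdVW} gives the limit. The expectation follows from $\PP(G(t)<0)=1/2$. The same proof applies to the vector $(1,t)$.
\end{proof}

\begin{cor}\label{incons}
Assume \textbf{(E)}.

(a) For every $d\ge2$ there are $f\in\mathcal P$ and $a>0$ such that $\{D\ge a\}$ is the closed unit ball, and neither $\Pi(D_n,\hat f_n)$ nor its normalized version is consistent.

(b) This density lies on a smooth curve $(f_s)$ in $\mathcal P$ on which no estimator is uniformly consistent. More precisely, there is $\delta>0$ such that, for every $n$ and every estimator $\hat\Pi_n$,
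\[
\sup_s\PP_{f_s}\big(|\hat\Pi_n-\Pi(D(\cdot,f_s),f_s)|\ge\delta\big)\ge\tfrac12 .
\]

(c) For $d=2$ and every $a\in(0,1/4)$, the estimator $\Pi(D_n,\hat f_n)$ is inconsistent for some $f\in\mathcal P$. This includes examples in which the trimmed mass is arbitrarily small.
\end{cor}

\begin{proof}
(a) Apply Theorem \ref{main} to a function $\phi$ that is positive on $B^+=\{|x|<1,\ x_1>0\}$, zero on $\bar B_1\setminus B^+$, and negative outside $\bar B_1$. Up to a null set, $C_a$ is the left half ball. So $\int_{C_a}t_1f<0$, and the limit in Theorem \ref{limit} is not zero.

Suppose that the normalized estimator converged in probability to its target $\mu$. Theorem \ref{limit} would give $\int_{C_a}(t-\mu)\one_{\{G<0\}}f=0$ almost surely. Taking expectations, $\mu$ would be the centroid of $f$ on the left half ball. It is also the centroid on the whole ball, hence on $B^+$. This is impossible.

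(b) Use the curve of Theorem \ref{main}. As $s\uparrow0$, the trimmed mean of $f_s$ tends to $\int_{B^+}tf$. This is at distance $3\delta:=|\int_{C_a}tf|>0$ from the trimmed mean of $f_0$. For fixed $n$, the law of the sample under $f_s$ tends to its law under $f_0$ in total variation. The sum of the two error probabilities therefore has lower limit at least $1$.

(c) Take $\phi=0$ in Theorem \ref{plane}, so that $C_a$ has positive probability. After translating $f$ if necessary, $\int_{C_a}tf\ne0$. Now apply Theorem \ref{limit}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Analyticity of the depth rules out these examples. Suppose that $f$ is the convolution of a probability measure with $\gamma$. Then $f$ is entire and $\|f(\cdot+iy)\|_1\le e^{|y|^2/2}$, so the formula for $T$ shows that $D$ is entire. As $D$ is not constant, all its level sets are null.
\item Pointwise consistency on $\mathcal P$ is restored by trimming at $a-\delta_n$, where $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. With probability tending to $1$, the retained set then lies between $\{D\ge a\}$ and $\{D\ge a-2\delta_n\}$. By Corollary \ref{incons}(b), no modification restores locally uniform consistency.
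\end{enumerate}
\end{remark}

\section{Asymptotic distribution of the trimmed mean}\label{asym}

A contour of probability zero gives consistency, but it does not give the rate $\sqrt n$. We illustrate this with a depth that has a local minimum exactly at the trimming level.

Fix $x_0$ with $0<|x_0|<1/2$. Let $\phi$ be smooth, equal to $1-|x|^2$ for $|x|\ge3/4$, zero at $x_0$, and positive on $B_1\setminus\{x_0\}$. Put
\[
V(s)=\vol\{x:|x|\le3/4,\ \phi(x)<s\}.
\]
Let $f,a,\lambda$ be given by Theorem \ref{main} with $B=B_2$. The trimmed region is $\bar B_1$, and the contour is the null set $S^{d-1}\cup\{x_0\}$.

\begin{thm}\label{slow}
Assume \textbf{(E)}, and suppose that $V$ is regularly varying at $0$ with index $\beta\in[0,1)$. Let $\varsigma^2=\operatorname{Var}G(x_0)>0$, and let $Z$ be standard normal. Then
\[
\frac{\Pi(D_n,\hat f_n)-\Pi(D,f)}{V(n^{-1/2})}\ \xrightarrow{\ \mathcal L\ }\ -x_0f(x_0)\Big(\frac\varsigma\lambda\Big)^\beta|Z|^\beta\,\one_{\{Z<0\}} .
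\]
\end{thm}

\begin{proof}
The integral $\int_{B_1}t(\hat f_n-f)$ has variance $O(1/n)$ and bias $O(h^\ell)$, so it is $O_P(n^{-1/2})$. Outside $\bar B_{3/4}$, with probability tending to $1$, the regions $\{D_n\ge a\}$ and $\bar B_1$ differ only in a shell of width $O_P(n^{-1/2})$ about the unit sphere. On this shell $\hat f_n$ is bounded in probability. Hence
\[
\Pi(D_n,\hat f_n)-\Pi(D,f)=-\int_{O_n(G_n)}t\,\hat f_n(t)\,dt+O_P(n^{-1/2}),
\]
where
\[
O_n(y)=\{t:|t|\le3/4,\ \lambda\sqrt n\,\phi(t)<-y(t)\}.
\]
The remainder is negligible, because $\beta<1$ implies $s/V(s)\to0$.

Let $y_n\to y$ uniformly, with $y$ continuous and $y(x_0)\ne0$. The sets $O_n(y_n)$ eventually lie in any given neighbourhood of $x_0$. If $y(x_0)>0$, they are eventually empty. If $y(x_0)<0$, then for every small $\epsilon>0$ their volume eventually lies between the two values
\[
V\Big(\frac{|y(x_0)|\pm\epsilon}{\lambda\sqrt n}\Big).
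\]
In both cases, regular variation gives
\[
\frac{\vol O_n(y_n)}{V(n^{-1/2})}\longrightarrow\Big(\frac{|y(x_0)|}\lambda\Big)^\beta\one_{\{y(x_0)<0\}} .
\]
The result follows from Lemma \ref{clt}, the extended continuous mapping theorem, and the uniform convergence of $\hat f_n$ near $x_0$.
\end{proof}

\subsection{Examples}

Suppose that $\phi(x)=|x-x_0|^{2j}$ near $x_0$, for an integer $j>d/2$. Then $\beta=d/(2j)$, and the error of the trimmed mean is of order $n^{-d/(4j)}$. The exponent can be arbitrarily small.

Suppose instead that $\phi(x)=\exp(-1/|x-x_0|)$ near $x_0$. Then $V(s)=\vol(B_1)(\log(1/s))^{-d}$ for small $s$, and
\[
(\log n)^d\big(\Pi(D_n,\hat f_n)-\Pi(D,f)\big)\ \xrightarrow{\ \mathcal L\ }\ -2^d\vol(B_1)\,f(x_0)\,x_0\,Y,
\]
where $Y$ is Bernoulli with parameter $1/2$. The variable $Y$ records whether the sample trimmed region has a hole at $x_0$.

\end{document}
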